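\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{remark*}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\m}{\mathcal}
\newcommand{\Dff}{D_{\mathrm{ff}}}

\begin{document}

\title{Multiple Descriptions with Feedforward\\ at the Price of Successive Refinement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study lossy source coding with several decoders that see the past source samples through a noiseless feedforward link. We show that any layered code for a stationary finite-alphabet source can be turned, at vanishing cost, into a multiple description code in which every subset of the descriptions is as good as a prefix of the same total rate. For ergodic sources this yields the exact rate-distortion region, for any number of descriptions and any rates, in two cases. Under Hamming distortion, all subsets simultaneously attain the point-to-point feedforward distortion-rate function. Under arbitrary distortion measures, with demands that depend only on the number of descriptions received, the region is that of successive refinement. The same method gives a single-letter solution for broadcasting a discrete memoryless source when channels and side information are degraded in the same order. In the memoryless quadratic Gaussian case, every receiver attains its own Shannon limit, at any bandwidth ratio. An example shows that for general demands the cut-set bound need not be attainable.
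\end{abstract}

\section{Introduction}

A source code that serves several receivers usually serves each of them worse than a dedicated code would. The basic instance is multiple description coding \cite{egc}, where a decoder obtains an arbitrary subset of $L$ messages. If a fair coin sequence is split into two half-rate descriptions that together recover it, the best Hamming distortion that both can guarantee alone is $(\sqrt2-1)/2\approx0.207$ \cite{bz}. A dedicated half-rate code gives about $0.110$. Similar penalties arise for the Gaussian source \cite{ozarow}, in broadcasting over noisy channels \cite{rfz,kop}, and when receivers have different side information \cite{hb,ntg}. Exact solutions are rare. The main exception is \emph{successive refinement}, where the received subsets form a chain. That problem is solved for every discrete memoryless source, and often carries no penalty \cite{ec,rimoldi}.

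In this paper we show that with feedforward, whatever can be done for a chain can be done for all subsets at once. The setting is as follows. An encoder maps a source sequence $Y^n$ to descriptions $M_1,\ldots,M_L$, where $M_i$ takes at most $2^{nR_i}$ values and $R_i>0$. For each nonempty $S\subseteq\{1,\ldots,L\}$ there is a decoder that receives $M_S=(M_i)_{i\in S}$, of total rate $R(S)=\sum_{i\in S}R_i$. At time $t$ it also knows $Y^{t-1}$. Its distortion under a measure $d_S\ge0$ is
\[
n^{-1}\sum_{t=1}^n\E\, d_S\big(f_{S,t}(M_S,Y^{t-1}),Y_t\big).
\]
The demands $(d_S,D_S)$ are \emph{achievable} at rates $(R_i)$ if for every $\eps>0$ and all large $n$, some code has rates at most $R_i+\eps$ and distortions at most $D_S+\eps$. For $L=1$, the least distortion achievable at rate $R\ge 0$ is denoted $\Dff(R)$.

The point-to-point model is due to Weissman and Merhav \cite{wm}, and was developed in \cite{vp07}. For memoryless sources $\Dff$ is the ordinary distortion-rate function, but feedforward permits very simple codes \cite{mw,pradhan,merhav}. Our starting point is the scheme of Shayevitz \cite{shayevitz}, in which the description is the initial state of a dynamical system that the decoder drives with the source. Two earlier works treat multiple descriptions with feedforward. Pradhan \cite{pradhan} showed by a linear scheme that two descriptions of a white Gaussian source carry no penalty. Venkataramanan and Pradhan \cite{vp11} gave a block-Markov inner bound for two descriptions of a discrete memoryless source, and showed that feedforward strictly helps. To our knowledge the exact region was unknown even for the fair coin. (Feedback to the encoder, as in \cite{oez}, is a different resource.)

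Our main result is a conversion of layered codes into multiple description codes, valid for every stationary finite-alphabet source (Theorem~\ref{thm:red}). It and its extension to noisy channels have the following consequences.
\begin{itemize}
\item For a stationary ergodic finite-alphabet source under Hamming distortion, the region is $D_S\ge\Dff(R(S))$ for all $S$, for any $L$ and any rates (Theorem~\ref{thm:md}(a)).
\item For the same sources and arbitrary distortion measures, we find the entire rate region when the demands depend only on $|S|$. It is single-letter for memoryless sources (Theorem~\ref{thm:md}(b)).
\item We solve the broadcasting of a discrete memoryless source to receivers whose channels and side information are degraded in the same order. No ordering is needed under Hamming distortion without side information, or in the memoryless quadratic Gaussian case (Theorem~\ref{thm:bc} and Corollary~\ref{cor:gauss}).
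\end{itemize}
We do not solve the problem for arbitrary demands. Proposition~\ref{prop:cx} shows that the natural general formula is false.

The construction combines known ingredients. Protecting layers with Reed--Solomon codes goes back to priority encoding \cite{pet}. Staggering layers along diagonals is familiar from space-time and streaming codes \cite{foschini,ms}. Using feedforward to uncover part of the next block's description is the idea of \cite{vp11}. The new observation is that with the right staggering, the protection needs no redundancy.

\section{Preliminaries}

Logarithms are to base $2$, $h_b$ is the binary entropy function, and $X^k=(X_1,\ldots,X_k)$. Alphabets and distortion values are finite, except in Section~\ref{sec:gauss} and Corollary~\ref{cor:gauss}. We write $I(P,W)$ for the mutual information across a channel $W$ with input distribution $P$.

A sequence is \emph{$\eta$-typical} for $P$ if the frequency of each letter $a$ lies within $\eta P(a)$ of $P(a)$. We use two standard facts \cite[Ch.~2]{egk}. Fix $\eta_0<\eta$. First, an $\eta_0$-typical input to a memoryless channel is jointly $\eta$-typical with the output, with probability tending to one. Second, draw a word of length $\ell$ memorylessly from $P_{U|A}$ given $a^\ell$. It is jointly $\eta$-typical with a given pair $(a^\ell,b^\ell)$ with probability at most $2^{-\ell(I(U;B|A)-\varphi(\eta))}$, where $\varphi(\eta)\downarrow0$ as $\eta\downarrow0$. If the pair is $\eta_0$-typical and $\ell$ is large, this probability is at least $2^{-\ell(I(U;B|A)+\varphi(\eta))}$.

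The next lemma is a form of the usual superposition covering lemma. Part (c) is needed only in Section~\ref{sec:bc}.

\begin{lemma}\label{lem:tree}
Let $U^K-Y-Z^K$ be a Markov chain and let $\gamma>0$. There are $0<\eta<\eta'<\gamma$ such that for all large $\ell$ there is a tree of depth $K$, whose nodes at depth $j\geq1$ carry words in $\m{U}_j^\ell$, with the following properties.
\begin{enumerate}[(a)]
\item A node at depth $j-1$ has $\lceil2^{\ell(I(U_j;Y|U^{j-1})+\gamma)}\rceil$ children.
\item Every $\eta$-typical $y^\ell$ is jointly $\eta'$-typical with the words on some path from the root to a leaf.
\item For all $j,k$, all $z^\ell\in\m{Z}_k^\ell$ and every node at depth $j-1$, at most $2^{\ell(I(U_j;Y|U^{j-1},Z_k)+3\gamma)}$ of its children have a path from the root that is jointly $2\eta'$-typical with $z^\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\eta'<\gamma$ with $\varphi(2\eta')<\gamma/2$, and fix $0<\eta=\eta_0<\cdots<\eta_K=\eta'$. Draw the children of each node independently from $P_{U_j|U^{j-1}}$. If a path of length $j-1$ is $\eta_{j-1}$-typical with $y^\ell$, it has no $\eta_j$-typical extension with probability at most $\exp(-2^{\ell\gamma/2})$.

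By Markovity, $I(U_j;Y|U^{j-1})-I(U_j;Z_k|U^{j-1})=I(U_j;Y|U^{j-1},Z_k)$. Call this number $I$. Given the node, the count in (c) is binomial with mean $\mu\le2\cdot2^{\ell(I+3\gamma/2)}$. It exceeds $x=2^{\ell(I+3\gamma)}$ with probability at most $(e\mu/x)^x$. Both failure probabilities are doubly exponentially small in $\ell$, and there are only exponentially many nodes and sequences.
\end{proof}

A \emph{profile} is a list $(r_k,d_k,\Delta_k)_{k=1}^K$ of rates $0\le r_1\le\cdots\le r_K$, distortion measures and distortion levels. It is \emph{layer-achievable} if for every $\eps>0$ and all large $B$ there is a map from $\m{Y}^B$ to binary strings, together with $K$ feedforward decoders, such that the $k$th decoder reads only the first $\lfloor B(r_k+\eps)\rfloor$ bits and has distortion at most $\Delta_k+\eps$ under $d_k$. A profile \emph{serves} the demands of a multiple description problem if for every $S$ there is a $k$ with
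\[
r_k\le R(S),\qquad d_k=d_S,\qquad \Delta_k\le D_S .
\]

\section{The Gaussian Source}\label{sec:gauss}

We begin with a case in which a dynamical system solves the problem directly. The scheme extends that of \cite{pradhan} to any $L$, using complex poles as in the feedback codes of \cite{kramer,elia}.

Let the source be i.i.d.\ $\m{N}(0,1)$, with squared error distortion. Let $n=2\nu$ and form complex samples $\xi_t=Y_{2t-1}+\sqrt{-1}\,Y_{2t}$. Pick distinct complex numbers $a_i$ with $|a_i|=2^{-R_i}$. The encoder computes the reverse trajectories
\[
\theta_{i,\nu+1}=0,\qquad\theta_{i,t}=\xi_t+a_i\theta_{i,t+1}.
\]
Description $i$ consists of the real and imaginary parts of $\theta_{i,1}$, each quantized to $\lfloor2^{\nu R_i}\rfloor$ levels. These parts are Gaussian with bounded variance, so the root mean square quantization error can be made $O(|a_i|^\nu)$ \cite{gl}. A decoder holding description $i$ runs the map $\theta\mapsto(\theta-\xi_t)/a_i$ forward. At time $t$ it therefore knows $\theta_{i,t}$ up to a root mean square error $O(|a_i|^{\nu-t})$.

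Given $S$, define
\[
G(z)=\prod_{i\in S}\frac{a_i(\bar a_i-z)}{1-a_iz}=\sum_{s\ge0}g_sz^s .
\]
This function has simple poles and tends to $1$ at infinity, so $1-G(z)=\sum_{i\in S}c_i/(1-a_iz)$ for some constants $c_i$. Comparing coefficients gives
\[
\xi_t-\sum_{i\in S}c_i\theta_{i,t}=\sum_{s=0}^{\nu-t}g_s\xi_{t+s}.
\]
On the unit circle $|G|^2=2^{-2R(S)}$. By Parseval's identity, the right side has mean square at most $2\cdot2^{-2R(S)}$. Decoder $S$ outputs its version of $\sum_ic_i\theta_{i,t}$. The quantization errors are summable over $t$, so they add $O(1)$ to the total distortion. So does ignoring the last sample when $n$ is odd. Conversely, any code with distortion $D_S$ satisfies
\[
nR(S)\ge\sum_t\big[h(Y_t)-h(Y_t|M_S,Y^{t-1})\big]\ge\frac n2\log\frac1{D_S}.
\]

\begin{theorem}\label{thm:gauss}
For the i.i.d.\ $\m{N}(0,1)$ source under squared error and any fixed rates $R_1,\ldots,R_L>0$, the scheme above has distortion at most $2^{-2R(S)}+O(1/n)$ at every decoder $S$. No code of these rates has distortion below $2^{-2R(S)}$ at decoder $S$.
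\end{theorem}

\section{Multiple Descriptions with Feedforward}

\subsection{Motivation}

In the Gaussian scheme the descriptions are values of a single polynomial, and feedforward removes its coefficients one after another. The scheme is optimal because linear estimation is. For a general source we keep the polynomial, but its coefficients will be the layers of a successive refinement code.

Consider the fair coin, cut into long blocks. Block $b$ can be represented by two strings of rate about $\frac12$: a quantization index $u_1(b)$ that gives distortion about $0.110$, and a remainder $u_2(b)$. Let
\[
M_1=\big(u_1(b)\big)_b,\qquad M_2=\big(u_1(b)\oplus u_2(b-1)\big)_b .
\]
The two descriptions together give both layers, and $M_1$ gives the first. A decoder holding only $M_2$ has seen block $b-1$ by the time block $b$ begins. It computes $u_2(b-1)$, and so obtains $u_1(b)$ just in time. Nothing is sent twice, apart from one boundary block. In general, we mix the coarse layers of later blocks with the fine layers of earlier ones.

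\subsection{Stationary Sources}

We first determine what layered codes can do. Let the source be stationary with entropy rate $\m{H}$, and set $\delta_m=H(Y_{m+1}|Y^m)-\m{H}$, which decreases to $0$. Call a profile \emph{$m$-admissible} if there are $X_1,\ldots,X_K$, jointly distributed with $Y^{m+1}$, such that
\begin{equation}\label{eq:adm}
I(X^k;Y_{m+1}|Y^m)\le r_k+\delta_m,\qquad\E\,d_k(X_k,Y_{m+1})\le\Delta_k\qquad(1\le k\le K).
\end{equation}
Call it \emph{admissible} if this holds for every $m\ge0$. For a memoryless source and $m=0$, (\ref{eq:adm}) is the region of \cite{rimoldi}. To handle memory we sort the samples by their context, as is done for Markov sources in \cite{sp}.

\begin{lemma}\label{lem:layer}
Let the source be stationary and ergodic. An $m$-admissible profile becomes layer-achievable when its rates are raised by $\delta_m$. In particular, admissible profiles are layer-achievable.
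\end{lemma}

\begin{proof}
Fix $\gamma\in(0,1)$. For each context $c\in\m{Y}^m$ of probability $p_c>0$, take the trees of Lemma~\ref{lem:tree} for the law of $(X^K,Y_{m+1})$ given $Y^m=c$. In a block of length $B$, collect the symbols that are immediately preceded by $c$ into a subsequence, of length $\ell_c$. By the ergodic theorem, with probability tending to one each subsequence is typical enough for Lemma~\ref{lem:tree}(b), and $|\ell_c-Bp_c|\le\gamma Bp_c$. On this event the encoder picks a typical path for each context. It writes the lengths $\ell_c$, then all the branch indices at depth $1$, then all those at depth $2$, and so on. Through depth $k$ this takes at most
\[
(1+\gamma)B\big(I(X^k;Y_{m+1}|Y^m)+k\gamma\big)+O(\log B)
\]
bits. At time $t>m$, decoder $k$ knows the current context by feedforward. It outputs the next unused letter of the word at depth $k$ for that context. On the above event its distortion is at most $(1+\gamma)^2\Delta_k+O(1/B)$. The complementary event contributes $o(1)$. Now let $\gamma\to0$.
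\end{proof}

\begin{lemma}\label{lem:conv}
Let the source be stationary. Suppose that for every $\eps>0$ there are arbitrarily large $n$ and random variables $V_1,\ldots,V_K$ such that $I(V^k;Y^n)\le n(r_k+\eps)$, and such that a feedforward decoder given $V_k$ has distortion at most $\Delta_k+\eps$ under $d_k$. Then the profile is admissible.
\end{lemma}

\begin{proof}
Fix $m$, and let $T$ be uniform on $\{m+1,\ldots,n\}$ and independent of everything else. Let $Y=Y_T$, let $C$ be the $m$ preceding symbols, and let $X_k$ be the output of decoder $k$ at time $T$. Then $(C,Y)$ has the law of $Y^{m+1}$. The first $k$ outputs at time $t$ are functions of $(V^k,Y^{t-1})$, and $H(Y_t|Y^{t-1})\ge\m{H}$. Hence
\begin{align*}
I(V^k;Y^n)&\ge\sum_{t>m}\big[\m{H}-H(Y_t|V^k,Y^{t-1})\big]\\
&\ge(n-m)\big[\m{H}-H(Y|X^k,C)\big]=(n-m)\big[I(X^k;Y|C)-\delta_m\big].
\end{align*}
Also $(n-m)\,\E\,d_k(X_k,Y)\le n(\Delta_k+\eps)$. Any limit point of the law of $(C,Y,X^K)$, as $\eps\to0$ and $n\to\infty$, satisfies (\ref{eq:adm}).
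\end{proof}

For an ergodic Markov source of order $m$ we have $\delta_m=0$. The two lemmas then show that $m$-admissibility is equivalent to admissibility.

Memoryless sources are successively refinable under Hamming distortion \cite{ec}. With feedforward, this extends to sources with memory. The proof uses Erokhin's test channels \cite{erokhin}.

\begin{lemma}\label{lem:ham}
For a stationary source, Hamming distortion $d$, and any $0<r_1\le\cdots\le r_K$, the profile $(r_k,d,\Dff(r_k))_{k=1}^K$ is admissible.
\end{lemma}

\begin{proof}
Let $P$ be a distribution on $\m{Y}$ and put $s(\lambda)=\sum_y(P(y)-\lambda)^+$. For $\beta\in[0,1)$, the equation $\lambda/s(\lambda)=\beta/(1-\beta)$ has a unique root $\lambda\in[0,\max P)$, which is continuous and increasing in $\beta$. With $s=s(\lambda)$, define
\[
Q_\beta(x)=\frac{(P(x)-\lambda)^+}{s},\qquad W_\beta(y|x)=\min(P(y),\lambda)+s\,\mathbf{1}\{y=x\}.
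\]
The input $Q_\beta$ to the channel $W_\beta$ produces the output $P$. We need two more properties.

First, the channels are ordered. If $\beta'\le\beta$ has parameters $\lambda',s'$, then
\[
\Gamma(x'|x)=\frac{\min(P(x'),\lambda)-\min(P(x'),\lambda')+s\,\mathbf{1}\{x'=x\}}{s'}
\]
is stochastic, since $\sum_y\min(P(y),\lambda)=1-s$. Substitution shows that $\Gamma$ maps $Q_\beta$ to $Q_{\beta'}$, and that $\Gamma$ followed by $W_{\beta'}$ is $W_\beta$.

Second, they are optimal. For $\beta>0$ let $a(y)=\min(P(y),\lambda)/\beta$. For every $x$,
\[
\sum_ya(y)\beta^{d(x,y)}=1-s+\frac{1-\beta}{\beta}\min(P(x),\lambda)\le1 ,
\]
and $a(y)\beta^{d(x,y)}=W_\beta(y|x)$ whenever $Q_\beta(x)>0$. By Gibbs' inequality, any $X$ jointly distributed with $Y\sim P$ has $H(Y|X)\le-\E\log a(Y)+\log(1/\beta)\,\E\,d(X,Y)$, with equality for the pair $(Q_\beta,W_\beta)$.

Now fix $m$ and let $(C,Y)=(Y^m,Y_{m+1})$. Apply the construction to each $P_{Y|C=c}$ with the same $\beta$, obtaining a variable $X_{[\beta]}$. For $\beta>0$ it minimizes
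\begin{equation}\label{eq:lag}
I(X;Y|C)+\log(1/\beta)\,\E\,d(X,Y),
\end{equation}
and $X_{[0]}=Y$. The function $r(\beta)=I(X_{[\beta]};Y|C)$ is continuous and nonincreasing. It equals $H(Y|C)$ at $\beta=0$, and it tends to $0$ as $\beta\to1$ because $s\to0$. Choose $\beta_1\ge\cdots\ge\beta_K$ with $r(\beta_k)=\min(r_k+\delta_m,H(Y|C))$. The kernels $\Gamma$ couple the variables $X_k=X_{[\beta_k]}$ so that $X_1-\cdots-X_K-Y$ is a Markov chain given $C$. Hence $I(X^k;Y|C)=r(\beta_k)\le r_k+\delta_m$.

If $\beta_k=0$, the distortion of $X_k$ is zero. Otherwise, Lemma~\ref{lem:conv} with $K=1$ gives some $X$ with $I(X;Y|C)\le r_k+\delta_m=r(\beta_k)$ and $\E\,d(X,Y)\le\Dff(r_k)$. Since $X_k$ minimizes (\ref{eq:lag}), its distortion is no larger.
\end{proof}

We turn to the protocol. Suppose that a layer-achievable profile serves the demands, and fix $\eps>0$. Set $n_i=\lceil R_i/\eps\rceil+1$, $n(S)=\sum_{i\in S}n_i$ and $N=\sum_in_i$. Take a layered code with this $\eps$ and block length $B$, and let $w=\lceil\eps B\rceil$. Fix $B$ so large that $2^w\ge N$ and
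\begin{equation}\label{eq:bits}
B(R_i+\eps)\le n_iw\le B(R_i+3\eps)\qquad\text{for all }i.
\end{equation}
Choose distinct points $\alpha_1,\ldots,\alpha_N$ in the field $\mathbb{F}$ with $2^w$ elements. Assign the first $n_1$ of them to description $1$, the next $n_2$ to description $2$, and so on. Let $g\ge1$ be an integer spacing. The reader may take $g=1$ until the remark below.

\medskip
\noindent\underline{Encoder}
\begin{enumerate}[(a)]
\item Cut $Y^n$ into $J=\lfloor n/B\rfloor$ blocks and apply the layered encoder to each. Pad or truncate the string of block $b$ to $Nw$ bits, and read it as $u_1(b),\ldots,u_N(b)\in\mathbb{F}$. Put $u_j(b)=0$ for $b\notin\{1,\ldots,J\}$.
\item For each $c=g+1,\ldots,J+gN$, form the polynomial
\begin{equation}\label{eq:poly}
q_c(z)=\sum_{l=1}^Nu_l(c-gl)\prod_{p<l}(z-\alpha_p).
\end{equation}
\item Description $i$ lists the values of all the $q_c$ at its $n_i$ points.
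\end{enumerate}

\noindent\underline{Decoder $S$, at the start of block $b$}
\begin{enumerate}[(a)]
\item Run the layered encoder on the blocks up to $b-g$, which are known by feedforward.
\item For each $j\le n(S)$, consider $q_{b+gj}$. Its terms with $l>j$ involve only the blocks $b-g(l-j)\le b-g$, so they can be subtracted. What remains has degree less than $j$, and its coefficient of $z^{j-1}$ is $u_j(b)$. Recover it by interpolation from $j$ of the $n(S)$ available values.
\item Pass $u_1(b),\ldots,u_{n(S)}(b)$ to the layered decoder that serves $S$, and run it through block $b$.
\end{enumerate}

Step (b) of the decoder never fails. By (\ref{eq:bits}) it yields at least $B(R(S)+\eps)$ bits, which is enough for step (c). By stationarity, every block has expected distortion at most $D_S+\eps$. The fewer than $B$ leftover samples contribute $O(1/n)$. Description $i$ has rate at most $(R_i+3\eps)(1+gN/J)$, and $J\to\infty$ with $n$. This establishes the conversion.

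\begin{theorem}\label{thm:red}
Let the source be stationary over a finite alphabet. If a layer-achievable profile serves the demands of a multiple description problem, then these demands are achievable with feedforward.
\end{theorem}

Call the demands \emph{nested} if there is a chain $S_1\subset\cdots\subset S_K$ whose own profile $(R(S_k),d_{S_k},D_{S_k})_{k=1}^K$ serves them. Demands that depend only on $|S|$ are nested at any rates: order the descriptions so that $R_1\le\cdots\le R_L$, and take $S_k=\{1,\ldots,k\}$. For two descriptions of equal rate and a common distortion measure, all demands are nested.

\begin{theorem}\label{thm:md}
Let the source be stationary and ergodic over a finite alphabet, and let $L$ and $R_1,\ldots,R_L>0$ be arbitrary.
\begin{enumerate}[(a)]
\item Under Hamming distortion, $(D_S)$ is achievable with feedforward if and only if
\[
D_S\ge\Dff(R(S))\qquad\text{for every nonempty }S.
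\]
\item Under arbitrary distortion measures, nested demands are achievable with feedforward if and only if the profile of their chain is admissible. In particular, let the source be memoryless, let $R_1\le\cdots\le R_L$, and let every set of size $k$ have the demand $(d_k,\Delta_k)$. Then the demands are achievable if and only if there are $X_1,\ldots,X_L$ with
\[
I(X_1,\ldots,X_k;Y)\le R_1+\cdots+R_k,\qquad\E\,d_k(X_k,Y)\le\Delta_k\qquad(1\le k\le L).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Decoder $S$ is a point-to-point decoder of rate $R(S)$, which gives necessity. For sufficiency, let $r_1\le\cdots\le r_K$ list the numbers $R(S)$, and apply Lemma~\ref{lem:ham}, Lemma~\ref{lem:layer} and Theorem~\ref{thm:red}.

(b) Necessity is Lemma~\ref{lem:conv} with $V_k=M_{S_k}$. Sufficiency follows from Lemma~\ref{lem:layer} and Theorem~\ref{thm:red}.
\end{proof}

\begin{remark*}
For memoryless sources, Theorem~\ref{thm:md} holds with much less feedforward, because the layered code of Lemma~\ref{lem:layer} with $m=0$ uses none. If the decoders know only $Y^{t-s}$ at time $t$, take $g=1+\lceil s/B\rceil$. The rate overhead still vanishes for any delay $s=o(n)$. Moreover, the terms $l>k$ of (\ref{eq:poly}) vanish at $\alpha_1,\ldots,\alpha_k$. So the decoders $\{1\},\{1,2\},\ldots,\{1,\ldots,L\}$ need no feedforward at all. With two descriptions, a link to one side decoder suffices.
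\end{remark*}

\begin{example}[Binary Sources]
Consider the stationary symmetric binary Markov source with transition probability $p\in(0,\frac12]$, under Hamming distortion. Its feedforward rate-distortion function is $h_b(p)-h_b(D)$ for $D\le p$ \cite{wm}. All $2^L-1$ decoders can therefore attain
\[
D_S=h_b^{-1}\big((h_b(p)-R(S))^+\big)
\]
at once. For the fair coin and two half-rate descriptions, the optimal side distortion at zero central distortion falls from $0.207$ to $h_b^{-1}(\frac12)\approx0.110$.
\end{example}

\begin{example}[Multilevel Diversity Coding]
Let the source be memoryless, with each symbol consisting of $L$ independent fair bits. Require any $k$ descriptions to recover the first $k$ bits. Without feedforward, equal-rate descriptions need rate $1+\frac12+\cdots+\frac1L$ each \cite{pet,yz}. By Theorem~\ref{thm:md}(b), with feedforward they need rate $1$. The ratio is unbounded in $L$.
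\end{example}

\subsection{General Demands}

For a memoryless source, the proof of Lemma~\ref{lem:conv} gives a \emph{cut-set bound} for arbitrary demands. There must be variables $(X_S)$ such that
\begin{equation}\label{eq:cut}
I\big((X_{S'})_{S'\subseteq S};Y\big)\le R(S),\qquad\E\,d_S(X_S,Y)\le D_S\qquad\text{for all }S.
\end{equation}
This bound is tight in both cases of Theorem~\ref{thm:md}. It is not tight in general.

\begin{proposition}\label{prop:cx}
There is a two-description problem, with a discrete memoryless source and a different distortion measure at each decoder, that satisfies (\ref{eq:cut}) but is not achievable with feedforward.
\end{proposition}

\begin{proof}
Let $Y$ be uniform over the $20$ pairs of vertex-disjoint edges of the cycle on $\mathbb{Z}_8$. Each edge belongs to $5$ pairs, and each vertex is touched by $10$. Decoder $\{1\}$ must name an even vertex $X_1$ touched by $Y$. Decoder $\{2\}$ must name an odd vertex $X_2$ touched by $Y$. Decoder $\{1,2\}$ must name an edge $X_0$ of $Y$. Each distortion measure is the indicator of failure, all targets are $0$, and $R_1=R_2=1$. Taking $X_0$ to be a uniformly chosen edge of $Y$, with endpoints $X_1$ and $X_2$, satisfies (\ref{eq:cut}).

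Suppose that a sequence of codes achieves these demands. Let $T$ be a uniform time index, and drop the subscript from variables at time $T$. As in Lemma~\ref{lem:conv}, $H(Y|X_0,X_1,X_2)\ge\log5-o(1)$. So in any limit law, $Y$ is conditionally uniform over the five pairs containing $X_0$. Only the endpoints of $X_0$ are touched by all five. Hence, with probability $1-o(1)$, $X_1$ and $X_2$ are the endpoints of one edge of $Y$.

Let $G_t$ be the edge of $Y_t$ containing $X_{1,t}$, or a dummy symbol if there is none. Define $G'_t$ likewise from $X_{2,t}$. Let $E_t$ equal $G_t$ if $G_t\ne G'_t$, and be blank otherwise. By the previous paragraph, $H(E^n)=o(n)$. Put $F=(T,Y^{T-1},G^{T-1})$. Now $G^{t-1}$ is a function of $(M_1,Y^{t-1})$, and also of $(M_2,E^n,Y^{t-1})$. Both $M_1$ and $(M_2,E^n)$ have entropy at most $n+o(n)$, so the chain rule gives
\begin{equation}\label{eq:ten}
H(Y|F,X_i)\ge\log10-o(1),\qquad i=1,2.
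\end{equation}
Since $G^n$ is a function of $Y^n$, expanding $H(Y_1,G_1,\ldots,Y_n,G_n)=n\log20$ in order gives
\begin{equation}\label{eq:cons}
H(Y|F)+H(G|Y,F)=\log20 .
\end{equation}

The conditional law of $(X_1,X_2,Y)$ given $F$ is a random point of a fixed simplex. Pass to a subsequence along which it converges in distribution. All the conditional entropies above then converge. In the limit, (\ref{eq:ten}) says that given $(F,X_i)$, $Y$ is uniform over the ten pairs touching $X_i$.

Fix a value of $F$, and let $\mu_1,\mu_2$ be the conditional laws of $X_1,X_2$. For an edge $e$ with even end $v$ and odd end $v'$, put $\psi(e)=\mu_1(v)-\mu_2(v')$. Computing the conditional probability of $Y=\{e,e'\}$ through $X_1$ and through $X_2$ gives $\psi(e)+\psi(e')=0$ for all disjoint $e,e'$. Every edge is one of three pairwise disjoint edges, so $\psi=0$. As the cycle is connected, $\mu_1$ and $\mu_2$ are uniform. Thus given $F$, $Y$ is uniform, and $X_1$ is equally likely to be either of its two even vertices. The left side of (\ref{eq:cons}) is then $\log20+1$, a contradiction.
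\end{proof}

\section{Noisy Channels and Side Information}\label{sec:bc}

Now the encoder maps $Y^n$ to a single channel input sequence. Receiver $k\in\{1,\ldots,K\}$ observes it through a discrete memoryless channel $W_k$ of positive capacity. It may also hold a side information sequence $Z_k^n$, unknown to the encoder. It estimates $Y_t$ from its entire channel output $V_k$, from $Z_k^n$ and from $Y^{t-1}$. The distortions $(D_k)$ under measures $(d_k)$ are \emph{achievable at bandwidth ratio $\kappa>0$} if for every $\eps>0$ and all large $n$, distortions $D_k+\eps$ can be attained with at most $(\kappa+\eps)n$ channel uses.

Let $(Y,Z_1,\ldots,Z_K)$ be memoryless over time. Suppose that there are an input distribution $P$, variables $U^K$ with $U^K-Y-Z^K$, and functions $f_k$ such that
\begin{equation}\label{eq:bc}
I(U^k;Y|Z_k)\le\kappa I(P,W_k),\qquad\E\,d_k\big(f_k(U^k,Z_k),Y\big)\le D_k\qquad(1\le k\le K).
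\end{equation}
Each receiver appears in its own pair of constraints only. We attain (\ref{eq:bc}) by combining the staggering of (\ref{eq:poly}) with Tuncel's joint source-channel decoder \cite{tuncel}.

The function $I(\cdot,W_k)$ is concave, and it is positive at the uniform input. So by mixing $P$ slightly with the uniform input and slightly increasing $\kappa$, we may assume that the rate inequalities are strict. Fix $J$ so large and $\gamma$ so small that $\kappa'=\kappa J/(J+K)$ satisfies
\begin{equation}\label{eq:slack}
I(U^k;Y|Z_k)+3K\gamma<\kappa'\big(I(P,W_k)-\gamma\big)\qquad\text{for all }k.
\end{equation}
Let $B=\lfloor n/J\rfloor$, and take the tree of Lemma~\ref{lem:tree} with $\ell=B$. To each $K$-tuple of branch indices assign an independent channel codeword of length $\lfloor\kappa'B\rfloor$, drawn i.i.d.\ from $P$.

\medskip
\noindent\underline{Encoder}
\begin{enumerate}[(a)]
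\item For each block $b=1,\ldots,J$, find a path that is jointly $\eta'$-typical with it, or take any path if there is none. Let $u_1(b),\ldots,u_K(b)$ be its branch indices. For other $b$, use a fixed index.
\item For $c=2,\ldots,J+K$, send the codeword of the \emph{diagonal} $(u_1(c-1),\ldots,u_K(c-K))$.
\end{enumerate}

\noindent\underline{Decoder $k$}
\begin{enumerate}[(a)]
\item Treat the diagonals in order, reaching $c=b+k$ just before block $b$ begins.
\item The entries $j>k$ of diagonal $c$ belong to blocks before $c-k$. Compute them by feedforward.
\item For $j\le k$, the indices $u_1(c-j),\ldots,u_{j-1}(c-j)$ lie on earlier diagonals, and so have been decoded. They specify a node of the tree. List those of its children that are typical with the side information of block $c-j$, as in Lemma~\ref{lem:tree}(c). For a fixed index, the list is that index alone.
\item Among the diagonals formed from these lists and the known entries, select the one whose codeword is jointly typical with the channel output.
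\item After diagonal $b+k$, the indices $u_1(b),\ldots,u_k(b)$ are known. Apply $f_k$ letter by letter to reconstruct block $b$.
\end{enumerate}

With probability tending to one, every block is typical and its path is jointly $2\eta'$-typical with each side information sequence. The true diagonal is then a candidate, provided that there was no earlier error. To bound the probability of a first error, we may form the lists from the true nodes. The candidates then depend only on the source and the side information, and are independent of the channel codebook. By Lemma~\ref{lem:tree}(c) and the chain rule, there are at most $2^{B(I(U^k;Y|Z_k)+3K\gamma)}$ of them.

With a small enough typicality parameter in step (d), the true codeword passes with probability tending to one, and each false one passes with probability at most $2^{-\lfloor\kappa'B\rfloor(I(P,W_k)-\gamma)}$. By (\ref{eq:slack}), the total error probability over the fixed number of diagonals and receivers tends to zero. The same then holds for some deterministic codebooks. The code uses the channel at most $\kappa n$ times, and receiver $k$ has distortion at most $(1+2\gamma)D_k+o(1)$. This proves part (a) of the next theorem.

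\begin{theorem}\label{thm:bc}
Consider broadcasting with feedforward over discrete memoryless channels $W_1,\ldots,W_K$ of positive capacity.
\begin{enumerate}[(a)]
\item If source and side information are discrete and memoryless, then (\ref{eq:bc}) is sufficient for achievability.
\item If in addition $W_k$ is a degraded version of $W_{k+1}$, and $P_{Z_k|Y}$ is a degraded version of $P_{Z_{k+1}|Y}$, for every $k<K$, then (\ref{eq:bc}) is also necessary. One may take $|\m{U}_k|\le|\m{Y}|+2K$.
\item Let the channels be arbitrary, let the source be stationary and ergodic over a finite alphabet, and let there be no side information. Under Hamming distortion, $(D_k)$ is achievable if and only if some $P$ satisfies $D_k\ge\Dff(\kappa I(P,W_k))$ for all $k$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (b) and (c)]
Consider a code with input sequence $A^\nu$, where $\nu\le(\kappa+\eps)n$. Let $P$ be the average of the laws of the input letters. By concavity, $I(A^\nu;V_k)\le\nu I(P,W_k)$ for every $k$.

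(b) Each distortion depends only on the marginal law at its own receiver, so we may assume that the degradations are physical. Let $U_{k,t}$ consist of $V_k$, $Y^{t-1}$, and all of $Z_k^n$ except $Z_{k,t}$. By memorylessness,
\[
\nu I(P,W_k)\ge I(Y^n;V_k|Z_k^n)=\sum_tI(Y_t;U_{k,t}|Z_{k,t})=\sum_tI(Y_t;U_{1,t},\ldots,U_{k,t}|Z_{k,t}).
\]
The last step holds because $U_{1,t},\ldots,U_{k-1,t}$ arise from $U_{k,t}$ by independent randomization. Given $Y_t$, these variables are independent of all the side information at time $t$. The output of receiver $k$ is a function of $(U_{k,t},Z_{k,t})$. With a uniform time index $T$, the variables $U_k=(T,U_{k,T})$ therefore satisfy (\ref{eq:bc}) with $\kappa+\eps$ and $D_k+\eps$.

Now, for $j=1,\ldots,K$ in turn and for each value of $U^{j-1}$, apply Carath\'eodory's theorem to the values of $U_j$. Preserve the conditional law of $Y$, and for each $k\ge j$ the contributions to $H(Y|U^k,Z_k)$ and to the distortion. This leaves at most $|\m{Y}|+2K$ values, which can be relabeled within a fixed alphabet. Letting $\eps\to0$ and using compactness gives (\ref{eq:bc}).

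(c) For necessity, pass to codes along which $P$ converges as $\eps\to0$. Then apply Lemmas~\ref{lem:conv} and~\ref{lem:layer} to each receiver separately.

For sufficiency, order the receivers by $I(P,W_k)$ and put $r_k=\kappa I(P,W_k)$. Perturb $P$ and $\kappa$ as before, so that (\ref{eq:slack}) holds with $r_k$ in place of $I(U^k;Y|Z_k)$. By Lemmas~\ref{lem:ham} and~\ref{lem:layer}, there is a layered code whose first $\lfloor B(r_k+2\gamma)\rfloor$ bits give distortion at most $\Dff(r_k)+\gamma$. Cut its output at these points into $u_1(b),\ldots,u_K(b)$. Run the same protocol, with each list consisting of all possible values of the piece, and with the layered decoder in step (e). Receiver $k$ has at most $2^{B(r_k+2\gamma)}$ candidates per diagonal. The error analysis did not use independence between blocks, so it applies unchanged.
\end{proof}

\begin{example}[The Heegard--Berger Problem]
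Let all receivers share one noiseless link and have degraded side information. Without feedforward, the least rate is $\min\sum_kI(U_k;Y|U^{k-1},Z_k)$ \cite{hb}. By Theorem~\ref{thm:bc}, with feedforward it is $\min\max_kI(U^k;Y|Z_k)$. Both minima are over auxiliary variables that meet the distortion constraints.
\end{example}

\begin{corollary}\label{cor:gauss}
Let $(Y,Z_1,\ldots,Z_K)$ be memoryless and jointly Gaussian, with $Y\sim\m{N}(0,1)$ and $\sigma_k^2=\operatorname{Var}(Y|Z_k)>0$. Let the channels add white Gaussian noise, with signal-to-noise ratios $\mathsf{snr}_k>0$ under a unit average power constraint. With feedforward and squared error distortion, $(D_k)$ is achievable at bandwidth ratio $\kappa$ if and only if
\[
D_k\ge\sigma_k^2\,(1+\mathsf{snr}_k)^{-\kappa}\qquad\text{for every }k.
\]
\end{corollary}

\begin{proof}
Let $C_k=\frac12\log(1+\mathsf{snr}_k)$. Necessity follows from
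\[
(\kappa+\eps)nC_k\ge\sum_t\big[h(Y_t|Z_{k,t})-h(Y_t|V_k,Z_k^n,Y^{t-1})\big]\ge\frac n2\log\frac{\sigma_k^2}{D_k+\eps}.
\]
For sufficiency, define $\tau_k$ by $\frac12\log(1+\sigma_k^2/\tau_k)=\kappa C_k$, and order the receivers so that $\tau_1\ge\cdots\ge\tau_K$. Let $N_k$ be the value at time $\tau_k$ of an independent Brownian motion. Then $I(Y+N_k;Y|Z_k)=\kappa C_k$. The best linear estimate of $Y$ from $(Y+N_k,Z_k)$ has error $\sigma_k^22^{-2\kappa C_k}$, as required.

It remains to discretize. Let $[x]$ denote rounding toward zero to a multiple of $1/q$ in $[-q,q]$. Apply Theorem~\ref{thm:bc}(a) to the source $[Y]$, the side information $[Z_k]$ and the variables $U_k=[[Y]+N_k]$. Use the channel input $[A]$ with $A\sim\m{N}(0,1)$, and round the channel outputs. Since $\E[A]^2<1$, a transmitted codeword violates the power constraint with vanishing probability. In that case send zeros and count an error. We have
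\[
I(U^k;[Y]\,|\,[Z_k])=I(U^k;[Y])-I(U^k;[Z_k])\le I(Y+N_k;Y)-I(U_k;[Z_k]),
\]
by data processing and the Gaussian capacity bound. Mutual information is lower semicontinuous under weak convergence. So as $q\to\infty$, the upper limit of the right side is at most $\kappa C_k$, and the lower limit of the channel information is at least $C_k$. All rounded variables converge in mean square, so the error of the linear estimate converges as well. Thus (\ref{eq:bc}) holds for large $q$ with $\kappa+\eps$ and $D_k+\eps$. The triangle inequality transfers the distortion bound from $[Y]$ to $Y$.
\end{proof}

\section{Conclusions}

Feedforward does not improve the rate-distortion function of a memoryless source, yet it can remove the entire cost of serving several decoders. A decoder that sees the past can recompute the layers it was unable to decode, and cancel them from the description of the future. For stationary ergodic finite-alphabet sources, this settles the multiple description problem under Hamming distortion and under nested demands. The region for general demands remains open, and by Proposition~\ref{prop:cx} it requires a bound beyond the cut-set. Two further questions are whether the $O(1/n)$ excess distortion of Theorem~\ref{thm:gauss} can be matched for discrete sources by a dynamical system of the kind in \cite{shayevitz}, and how much of the gain survives when the feedforward link is noisy.

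\begin{thebibliography}{99}
\small

\bibitem{egc} A.~El Gamal and T.~M. Cover, ``Achievable rates for multiple descriptions,'' \emph{IEEE Trans. Inf. Theory}, vol.~28, 1982.

\bibitem{bz} T.~Berger and Z.~Zhang, ``Minimum breakdown degradation in binary source encoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~29, 1983.

\bibitem{ozarow} L.~Ozarow, ``On a source-coding problem with two channels and three receivers,'' \emph{Bell Syst. Tech. J.}, vol.~59, 1980.

\bibitem{rfz} Z.~Reznic, M.~Feder and R.~Zamir, ``Distortion bounds for broadcasting with bandwidth expansion,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.

\bibitem{kop} Y.~Kochman, O.~Ordentlich and Y.~Polyanskiy, ``A lower bound on the expected distortion of joint source-channel coding,'' arXiv:1902.07979.

\bibitem{hb} C.~Heegard and T.~Berger, ``Rate distortion when side information may be absent,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, 1985.

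\bibitem{ntg} J.~Nayak, E.~Tuncel and D.~G\"und\"uz, ``Wyner--Ziv coding over broadcast channels: Digital schemes,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.

\bibitem{ec} W.~H.~R. Equitz and T.~M. Cover, ``Successive refinement of information,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, 1991.

\bibitem{rimoldi} B.~Rimoldi, ``Successive refinement of information: Characterization of the achievable rates,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, 1994.

\bibitem{wm} T.~Weissman and N.~Merhav, ``On competitive prediction and its relation to rate-distortion theory,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.

\bibitem{vp07} R.~Venkataramanan and S.~S. Pradhan, ``Source coding with feed-forward: Rate-distortion theorems and error exponents for a general source,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, 2007.

\bibitem{mw} E.~Martinian and G.~W. Wornell, ``Source coding with fixed lag side information,'' arXiv:cs/0410008.

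\bibitem{pradhan} S.~S. Pradhan, ``On the role of feedforward in Gaussian sources: Point-to-point source coding and multiple description source coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, 2007.

\bibitem{merhav} N.~Merhav and T.~Weissman, ``Coding for the feedback Gel'fand--Pinsker channel and the feedforward Wyner--Ziv source,'' arXiv:cs/0509039.

\bibitem{shayevitz} O.~Shayevitz, ``A symbolic dynamical system approach to lossy source coding with feedforward,'' arXiv:1001.3486.

\bibitem{vp11} R.~Venkataramanan and S.~S. Pradhan, ``Achievable rates for multiple descriptions with feed-forward,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.

\bibitem{oez} J.~{\O}stergaard, U.~Erez and R.~Zamir, ``Incremental refinements and multiple descriptions with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022.

\bibitem{pet} A.~Albanese, J.~Bl\"omer, J.~Edmonds, M.~Luby and M.~Sudan, ``Priority encoding transmission,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.

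\bibitem{foschini} G.~J. Foschini, ``Layered space-time architecture for wireless communication in a fading environment when using multi-element antennas,'' \emph{Bell Labs Tech. J.}, vol.~1, 1996.

\bibitem{ms} E.~Martinian and C.-E.~W. Sundberg, ``Burst erasure correction codes with low decoding delay,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, 2004.

\bibitem{egk} A.~El Gamal and Y.-H. Kim, \emph{Network Information Theory}, Cambridge University Press, 2011.

\bibitem{kramer} G.~Kramer, ``Feedback strategies for white Gaussian interference networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.

\bibitem{elia} N.~Elia, ``When Bode meets Shannon: Control-oriented feedback communication schemes,'' \emph{IEEE Trans. Autom. Control}, vol.~49, 2004.

\bibitem{gl} S.~Graf and H.~Luschgy, \emph{Foundations of Quantization for Probability Distributions}, Springer, 2000.

\bibitem{sp} O.~Simeone and H.~H. Permuter, ``Source coding when the side information may be delayed,'' arXiv:1109.1293.

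\bibitem{erokhin} V.~Erokhin, ``$\eps$-entropy of a discrete random variable,'' \emph{Theory Probab. Appl.}, vol.~3, 1958.

\bibitem{yz} R.~W. Yeung and Z.~Zhang, ``On symmetrical multilevel diversity coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, 1999.

\bibitem{tuncel} E.~Tuncel, ``Slepian--Wolf coding over broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.

\end{thebibliography}

\end{document}
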